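# High Intrinsic Dimensionality Turns Poisoning Into Evasion for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— A classifier can be attacked by tampering with its training set (poisoning) or by perturbing its input (evasion). Amsaleg *et al.* showed that, in local intrinsic dimensionality $d$, a relative perturbation of $e^{I/d}-1$ multiplies an expected neighbor rank by $e^I$. They asked whether a comparable law governs other models, including deep networks. We prove such a law for every learning algorithm. A local poisoning attack that injects $I$ nats into a random training set can be simulated, with the training set left intact, by moving the test point along the data manifold. The relative perturbation required is again $e^{I/d}-1$ to leading order, and this is optimal. The perturbation does not depend on the learner, and the perturbed point is distributed almost like a genuine input. For algorithmically stable learners, the poisoner need not be local. Overwriting the labels of the $k$ nearest neighbors can be simulated at the smaller cost $\sqrt k/d$.**

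***Index Terms*— Adversarial attack, data poisoning, intrinsic dimensionality, algorithmic stability.**

## I. Introduction

Learning systems face two main kinds of adversary. One alters training examples so that a chosen test input will be misclassified. The other leaves training alone and alters the test input. The two threats have largely separate theories and separate defenses.

Most general explanations of the second threat rest on concentration of measure [4]–[6], and give perturbation sizes on the scale of the whole distribution. Amsaleg *et al.* [1] proposed a local explanation. If the local intrinsic dimensionality (LID) is $d$, then the expected rank of a neighbor can be raised from $k_x$ to $k_t$ by a perturbation whose size, relative to the distance to that neighbor, is

$$\delta=(k_t/k_x)^{1/d}-1. \tag{1}$$

This result, like the related analyses in [2], [3], concerns nearest neighbors. The authors of [1] left open whether other classification models admit an analogous quantitative theory. They conjectured that the trend extends to deep neural networks.

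### A. From Retrieval to Learning

The conjecture cannot hold for all classifiers without qualification. If the classes are well separated, a classifier that ignores the sample can be accurate and robust in any dimension. A general law must therefore involve the way in which predictions depend on the training set. Poisoning measures this dependence.

Suppose that a learner errs at a point when a certain pattern is planted in the training data associated with that point. A random training set already contains this pattern, by accident, at some locations. We show that in high dimension such locations lie very close to most test points.

Proximity alone would not suffice, because an arbitrary learner may behave atypically at the locations that the adversary selects. We therefore reproduce the entire joint distribution of the poisoned training set and the test point.

### B. Contributions

- **Every learner, local poisoners (Theorem 1).** Each local poisoning attack of cost $I$ is simulated by one evasion attack, simultaneously for all learners. The bound holds at every sample size. At small scales on a manifold, its leading term is (1) with $k_t/k_x=e^I$. Thus robustness to evasion implies robustness to local poisoning.
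- **Stable learners, every poisoner (Theorem 2).** Suppose that resampling one of $n$ training examples changes a fraction $O(1/n)$ of the predictions. If retraining would produce a given label at a test point with probability $a=e^{-O(d)}$, then the deployed model produces it within about $\ln(1/a)/d$ nearest-neighbor distances.
- **Nearest-neighbor poisoners (Theorem 3).** Any learner that follows $k\le d$ unanimous neighbors can be evaded, under label noise, at relative distance $O(\sqrt k/d)$.

We also show that these rates are attained, and that the locality and stability hypotheses cannot be dropped.

### C. Differences With Previous Studies

The closest work is that of Paleka and Sanyal [8]. For interpolating classifiers, they show that random label noise causes nearly as much adversarial risk as poisoning, given twice the radius and somewhat more data. There, as in [7], the adversarial examples sit at mislabeled training points, so the perturbation is no shorter than the nearest-neighbor distance. Mahloujifar *et al.* [6] derive both poisoning and evasion from concentration, but do not derive one from the other. Recent results treat interpolating regression [9], kernel-regime networks [10], and perturbations that leave the data subspace [11].

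Our main theorem differs from these in that:

- it assumes nothing about the model, the training procedure, or the training error;
- its perturbations stay on the data manifold, and are a vanishing fraction of the nearest-neighbor distance as $d$ grows;
- it needs no global concentration, and the data support may be disconnected.

Several ideas are borrowed. Shifting the observer to imitate a local change of a random environment is the principle of shift-coupling and extra-head schemes [13], [14]. Heat flow was used to bound transport costs in [15], [16]. Lemma 2 adapts classical arguments of Grigor'yan [17] (see also [18]) and Davies [19].

### D. Structure of the Article

Section II relates LID to the spectral quantity used in the proofs. Section III contains the theorems, and Section IV tests their sharpness on explicit models. Section V discusses implications and limitations.

## II. Background

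### A. Data Distributions

The input space $M$ is a complete Riemannian manifold without boundary, with finitely many components and distance $\operatorname{dist}$. Test inputs follow a probability measure $\mu$ with a smooth positive density. Integrals and function norms are taken with respect to $\mu$.

The *spectral profile* of $\mu$ is the nonincreasing function

$$\lambda(v)=\inf\left\{\frac{\int|\nabla f|^2}{\int f^2}\;:\;0\ne f\in W^{1,2}(\mu),\ \mu(f\neq0)\le v\right\}.$$

We write $P_t$ for the heat semigroup of the Dirichlet form $\int|\nabla f|^2$. It is symmetric, contracts every $L^q$, and preserves positivity, constants and integrals [19].

### B. Intrinsic Dimensionality

For $\mu$ supported in $\mathbb R^m$, let $F_x(r)$ be the mass within Euclidean distance $r$ of $x$. The LID at $x$ is $\lim_{r\to0}rF_x'(r)/F_x(r)$ [20]. Let $\rho_x(v)$ be the radius at which $F_x$ equals $v$. Thus $\rho_x(k/n)$ is the distance to a neighbor of expected rank $k$ in a sample of size $n$.

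By the *manifold setting* we mean that $M$ is a compact smooth $d$-dimensional submanifold of $\mathbb R^m$. The LID then equals $d$ at every point of $M$.

In this setting we multiply the induced metric tensor by $(V_d\varphi)^{2/d}$, where $\varphi$ is the density of $\mu$ and $V_d$ is the volume of the unit $d$-ball. Then $V_d\mu$ is the Riemannian volume. The quantities $\operatorname{dist}$, $\lambda$ and $P_t$ refer to this rescaled metric.

*Lemma 1:* In the manifold setting there are $c_0,v_*>0$, depending only on $\mu$, such that for $v\le v_*$ and $\operatorname{dist}(x,y)\le 3v_*^{1/d}$,

$$2\sqrt{\lambda(v)}\ge(1+c_0)\frac{d}{v^{1/d}},\qquad \frac{\|y-x\|}{\rho_x(v)}\le(1+c_0)\frac{\operatorname{dist}(x,y)}{v^{1/d}}.$$

*Proof:* Let $\lambda_1$ be the first Dirichlet eigenvalue of the Euclidean unit ball, with eigenfunction $f$. With respect to Lebesgue measure,

$$d\int f^2=-2\int f\,z\cdot\nabla f<2\|f\|_2\|\nabla f\|_2,$$

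so $\lambda_1>d^2/4$. By the Faber–Krahn inequality [25], a function on $\mathbb R^d$ that is nonzero on volume at most $V_dv$ has Rayleigh quotient at least $\lambda_1v^{-2/d}$.

Take a finite smooth partition $\sum_l\chi_l^2=1$ subordinate to charts of arbitrarily small distortion. For every $f\in W^{1,2}(\mu)$,

$$\int|\nabla f|^2=\sum_l\int|\nabla(\chi_lf)|^2-\int f^2\sum_l|\nabla\chi_l|^2 .$$

Applying the Euclidean bound to each $\chi_lf$ gives $\liminf_{v\to0}v^{2/d}\lambda(v)\ge\lambda_1$. This proves the first inequality for some $c_0>0$.

The second follows because, uniformly at small scales, $\operatorname{dist}(x,y)\sim(V_d\varphi(x))^{1/d}\|y-x\|$ and $v^{1/d}\sim(V_d\varphi(x))^{1/d}\rho_x(v)$. ∎

### C. Probabilistic Tools

We use three classical results.

- *Strassen's theorem* [21]. Let $Q_1,Q_2$ be probability measures on a Polish space, and let $\mathcal R$ be a closed relation. Suppose that $Q_2(\mathcal A)\le Q_1\{z: z\mathcal Rz'\text{ for some }z'\in\mathcal A\}+\varepsilon$ for all closed $\mathcal A$. Then some coupling of $Q_1$ and $Q_2$ gives $\mathcal R$ probability at least $1-\varepsilon$.
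- *The von Bahr–Esseen inequality* [22]. Martingale differences $X_i$ satisfy $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ for $1\le q\le2$.
- *The Efron–Stein inequality* [23]. A function $X$ of independent variables satisfies $\operatorname{Var}X\le\frac12\sum_i\mathbb E(X-X^{(i)})^2$, where $X^{(i)}$ results from resampling the $i$-th variable.

All random objects take values in Polish spaces, all maps are Borel, and probability spaces are completed.

## III. Simulation Theorems

### A. Poisoning and Evasion

The training data is $\omega=(G,\xi_1,\dots,\xi_n)$, with law $\mathbb P$. The *records* $\xi_i$ are independent given the *context* $G$. Three examples are:

1. $G$ is trivial, and the records are independent labeled examples.
2. $G$ holds the training inputs, and the records are their noisy labels.
3. $G$ holds a pool of correctly labeled examples, and $\xi_i$ is a random bit that decides whether example $i$ is used. Changing records then means inserting or deleting clean examples.

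A *learner* is any map from $\omega$ to a classifier $h_\omega$ on $M$. Its random seed, if any, may be placed in $G$.

*Definition 1:* A *poisoner* receives $\omega$ and a target $y\in M$, and modifies the records, possibly at random. It has *cost* at most $I$ if, given $G$ and $y$, the law of the modified records has a density $\Lambda(\omega,y)\le e^I$ with respect to that of the original records.

It is *$(K,p)$-local* if it reads and modifies only the records in a set $N(y)$, determined by $G$ and $y$, such that

$$|N(y)|\le K\quad\text{for all }y,\qquad \mu\{y:i\in N(y)\}\le p\quad\text{for all }i .$$

Locality is not a geometric condition. It says that each target uses few records, and each record serves few targets. The poisoner may know the learning algorithm and all of $G$. For instance, $N(y)$ may consist of neighbors in any representation computed from $G$.

As an example of cost, suppose that every value of every record has conditional probability at least $\eta$. A poisoner that changes at most $k$ of $K$ candidate records, the candidates being determined by $G$ and $y$, has

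$$e^I\le\binom Kk\eta^{-k}. \tag{2}$$

Indeed, an output can arise only from inputs that agree with it outside some $k$-set. For each such set, these inputs have total probability at most $\eta^{-k}$ times that of the output.

When the target is drawn from $\mu$, the poisoned data and the target have joint law $Q=\Lambda\cdot(\mathbb P\otimes\mu)$.

*Definition 2:* An *evader* with budget $r$ receives $(\omega,x)\sim\mathbb P\otimes\mu$ and returns a possibly random $y\in M$ with $\operatorname{dist}(x,y)\le r$. It *simulates* a poisoner with error $\varepsilon$ if the law of $(\omega,y)$ is within total variation distance $\varepsilon$ of $Q$.

Simulation implies that, for every learner and every criterion of success, the success probabilities of the two attacks differ by at most $\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

### B. Perturbation and Heat Flow

We regard $\Lambda$ as a random function on $M$. The plan is to show that heat flow quickly flattens it to the constant $1$, and that this flattening can be achieved by moving mass only a short way. Two deterministic estimates are needed.

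*Lemma 2:* Let $0<\theta\le1$ and $q=1+\theta$, and let $g$ be bounded.

(a) If $g$ vanishes outside a set of measure at most $p$, then $\|P_tg\|_q^q\le e^{-\theta s}\|g\|_q^q$ whenever

$$t\ge\tau(s):=A\int_0^s\frac{dz}{\lambda(Bpe^z)},\qquad A=\frac{1+\theta}{(2-\theta)^2},\quad B=\Big(\frac2\theta\Big)^{2/\theta}.$$

(b) If $g\ge0$, $\kappa>0$, and $\psi$ is bounded and 1-Lipschitz, then

$$\int(P_tg)^qe^{\kappa\psi}\le\exp\Big(\frac{q\kappa^2t}{4\theta}\Big)\int g^qe^{\kappa\psi}.$$

*Proof:* Since $|P_tg|\le P_t|g|$, we may assume that $g\ge0$ and $g\neq0$. Write $u=P_tg$. The differentiations below are justified by adding a positive constant to $u$ and letting it tend to zero.

(a) Put $\Phi(t)=\int u^q=e^{-\theta s(t)}\Phi(0)$ and $w=u^{q/2}$. Integration by parts gives $\Phi'=-(4\theta/q)\int|\nabla w|^2$.

Choose $\ell$ so that $\ell^\theta\|u\|_1=(\theta/2)^2\Phi$. Then $\int\min(u,\ell)^q\le(\theta/2)^2\Phi$. By the triangle inequality, $\tilde w=(w-\ell^{q/2})_+$ satisfies $\|\tilde w\|_2^2\ge(1-\theta/2)^2\Phi$.

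Hölder's inequality gives $\|u\|_1^q=\|g\|_1^q\le p^\theta\Phi(0)$. Hence

$$\mu(\tilde w\ne0)\le\frac{\|u\|_1}{\ell}=B\Big(\frac{\|u\|_1^q}{\Phi}\Big)^{1/\theta}\le Bpe^{s(t)}.$$

Since $|\nabla w|\ge|\nabla\tilde w|$, the definition of $\lambda$ yields $s'(t)\ge\lambda(Bpe^{s(t)})/A$. Integrating proves (a).

(b) The time derivative of $\int u^qe^{\kappa\psi}$ is

$$-q\int\nabla u\cdot\nabla(u^\theta e^{\kappa\psi})\le q\int\big(\kappa u^\theta|\nabla u|-\theta u^{\theta-1}|\nabla u|^2\big)e^{\kappa\psi}\le\frac{q\kappa^2}{4\theta}\int u^qe^{\kappa\psi}.$$

Grönwall's inequality completes the proof. ∎

The next lemma converts flattening into an evader.

*Lemma 3:* Let $\Lambda$ be the density of a poisoner of finite cost, and put $u_t=P_t\Lambda(\omega,\cdot)$. Let $0=t_0<\dots<t_N$ and $H_0>\dots>H_N=0$ satisfy

$$\sum_{j<N}\mathbb E\int u_{t_j}\mathbf 1\{u_{t_j}>e^{H_j}\}\le\varepsilon,\qquad \mathbb E\|u_{t_N}-1\|_1\le\varepsilon. \tag{3}$$

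Write $\Delta t_j=t_{j+1}-t_j$ and $\Delta H_j=H_j-H_{j+1}$, and suppose that $b_j=\sqrt{\Delta t_j/\Delta H_j}$ is nondecreasing. Then, for any $0<\theta\le1$, the poisoner can be simulated with error $3\varepsilon$ and budget

$$r=\Big(1+\frac\theta2\Big)\sum_{j<N}\sqrt{\Delta t_j\Delta H_j}+\frac{b_{N-1}}{\theta}\ln\frac1\varepsilon. \tag{4}$$

*Proof:* Fix $\omega$ and a closed set $E\subseteq M$. Let $E^r$ be its closed $r$-neighborhood, and put $\psi=\min(\operatorname{dist}(\cdot,E),r)$.

Start from $f=\Lambda\mathbf 1_E$ and let $f$ evolve by heat flow until time $t_N$. At each time $t_j$ with $j<N$, set $f$ to zero wherever $u_{t_j}>e^{H_j}$. Then $0\le f\le u_t$ at all times, and $f\le e^{H_j}$ just after the $j$-th deletion. The total mass deleted is at most

$$D(\omega)=\sum_{j<N}\int u_{t_j}\mathbf 1\{u_{t_j}>e^{H_j}\}.$$

Set $\kappa=2\theta/b_{N-1}$, $\theta_j=\kappa b_j/2$ and $\theta_{-1}=0$. The $\theta_j$ are nondecreasing, and $\theta_{N-1}=\theta$. Between $t_j$ and $t_{j+1}$ we follow the quantity $\int f^{1+\theta_j}e^{\kappa\psi}$.

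- Initially, with exponent $1$, it is at most $\|\Lambda\|_1$, because $\psi=0$ on $E$.
- Raising the exponent just after the $j$-th deletion multiplies it by at most $e^{(\theta_j-\theta_{j-1})H_j}$.
- By Lemma 2(b), the flow up to $t_{j+1}$ multiplies it by at most $\exp((1+\theta)\kappa^2\Delta t_j/(4\theta_j))$.

After summation by parts, the logarithms of these factors add up to

$$\sum_{j<N}\Big(\theta_j\Delta H_j+\frac{(1+\theta)\kappa^2\Delta t_j}{4\theta_j}\Big)=\kappa\Big(1+\frac\theta2\Big)\sum_{j<N}\sqrt{\Delta t_j\Delta H_j}=\kappa r-2\ln\frac1\varepsilon .$$

Since $\psi=r$ outside $E^r$, the final function satisfies $\int_{M\setminus E^r}f^{1+\theta}\le\varepsilon^2\|\Lambda\|_1$. Its mass inside $E^r$ is at most $\int_{E^r}u_{t_N}$. Accounting for all the initial mass, and using Hölder's inequality outside $E^r$, we obtain

$$\int_E\Lambda\le\mu(E^r)+\|u_{t_N}-1\|_1+D(\omega)+\big(\varepsilon^2\|\Lambda\|_1\big)^{1/(1+\theta)}. \tag{5}$$

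The last three terms do not depend on $E$. Each has expectation at most $\varepsilon$, by (3), Jensen's inequality and $\mathbb E\|\Lambda\|_1=1$.

Now apply (5) to the sections of a closed set of pairs $(\omega,y)$, and average over $\omega$. This verifies Strassen's condition, with error $3\varepsilon$, for $\mathbb P\otimes\mu$, $Q$ and the closed relation

$$\omega=\omega',\qquad\operatorname{dist}(x,y)\le r .$$

Given $(\omega,x)$, the evader draws $(\omega',y)$ from the resulting coupling. It returns $y$ if the relation holds, and $x$ otherwise. ∎

### C. Local Poisoning of Arbitrary Learners

*Theorem 1:* Let $0<\theta\le1/2$. Every $(K,p)$-local poisoner of cost at most $I$ can be simulated with error $3\varepsilon$ by an evader with budget

$$r=(1+3\theta)\int_p^{pe^J}\frac{dv}{2v\sqrt{\lambda(v)}},\qquad J=I+\frac4\theta\ln\frac{4K}{\theta\varepsilon},$$

provided that the integral is finite.

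*Proof:* By locality and conditional independence, $\Lambda(\omega,y)$ depends on the records only through those in $N(y)$. Also $\mathbb E[\Lambda\mid G]=1$. Hence $\Lambda-1=\sum_iD_i$, where

$$D_i=\mathbb E[\Lambda\mid G,\xi_1,\dots,\xi_i]-\mathbb E[\Lambda\mid G,\xi_1,\dots,\xi_{i-1}]$$

vanishes at $y$ unless $i\in N(y)$. As a function on $M$, each $D_i$ therefore vanishes outside a set of measure at most $p$.

Put $q=1+\theta$. We have $|D_i|\le e^I$ and $\mathbb E[\,|D_i(y)|\mid G]\le2\cdot\mathbf 1\{i\in N(y)\}$. It follows that $\sum_i\mathbb E\|D_i\|_q^q\le2Ke^{\theta I}$.

Heat flow acts on $y$ alone, so the $P_tD_i(y)$ are again martingale differences. Take $t_j=\tau(j)$, as in Lemma 2(a). That lemma and the von Bahr–Esseen inequality give

$$\mathbb E\|u_{t_j}-1\|_q^q\le2\sum_i\mathbb E\|P_{t_j}D_i\|_q^q\le4Ke^{\theta(I-j)}. \tag{6}$$

Choose

$$N=\Big\lceil I+\frac1\theta\ln\frac{16K}{\theta^2\varepsilon^2}\Big\rceil,\qquad H_j=(1+\theta)(N-j).$$

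For $j=N$, the right side of (6) is at most $\varepsilon^2$. This gives the second condition in (3).

For $H\ge1$ and $u\ge0$ we have $u\mathbf 1\{u>e^H\}\le4e^{-\theta H}|u-1|^q$. By (6), the sum in (3) is therefore at most

$$16Ke^{\theta(I-N)}\sum_{j<N}e^{-\theta^2(N-j)}\le16Ke^{\theta(I-N)}\theta^{-2}\le\varepsilon .$$

The $\Delta H_j$ are constant, and the $\Delta t_j$ are nondecreasing because $\lambda$ is nonincreasing. Thus Lemma 3 applies.

It remains to bound (4). The function $W(z)=1/(2\sqrt{\lambda(pe^z)})$ is nondecreasing, and

$$\sqrt{\Delta t_j}\le\frac{\sqrt{1+\theta}}{1-\theta/2}\,W(j+1+\ln B).$$

Hence (4) is at most

$$\frac{(1+\theta/2)(1+\theta)}{1-\theta/2}\left[\sum_{j=1}^NW(j+\ln B)+\frac{\ln(1/\varepsilon)}{\theta}\,W(N+\ln B)\right].$$

The prefactor is at most $1+3\theta$ for $\theta\le1/2$. The bracket is at most $\int_0^{J'}W(z)\,dz$, where

$$J'=N+1+\ln B+\frac{\ln(1/\varepsilon)}\theta\le I+2+\frac1\theta\ln\frac{64K}{\theta^4\varepsilon^3}\le J .$$

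The substitution $v=pe^z$ completes the proof. ∎

Lemma 1 bounds the integral in Theorem 1 by $p^{1/d}(e^{J/d}-1)/(1+c_0)$, and converts distances into relative perturbations. This gives the announced law.

*Corollary 1:* In the manifold setting, suppose that $pe^J\le v_*$. Then the evader of Theorem 1 satisfies

$$\frac{\|y-x\|}{\rho_x(p)}\le(1+3\theta)\big(e^{J/d}-1\big).$$

We note three consequences.

- Fix $K$ and $\varepsilon$, let $I\to\infty$ with $I=O(d)$, and take $\theta=I^{-1/2}$. The bound becomes $(1+o(1))(e^{I/d}-1)$, which is (1). More generally, it tends to zero whenever $I+\ln K=o(d)$.
- Suppose that a learner has adversarial error at most $e_0$ at budget $r$. Then no poisoner covered by Theorem 1 raises its error at a random target above $e_0+3\varepsilon$.
- Theorem 1 does not need a sample that is exponential in the dimension. For the standard Gaussian measure in any dimension, the logarithmic Sobolev inequality [23] gives $\lambda(v)\ge\frac12\ln(1/v)$. With $L=\ln(1/p)>J$, the budget is then at most $(1+3\theta)(\sqrt{2L}-\sqrt{2(L-J)})$. For fixed $J$ this vanishes as $p\to0$, whereas global concentration gives a budget of constant order.

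### D. Arbitrary Poisoning of Stable Learners

We now remove the locality of the poisoner, and assume instead a mean-square form of hypothesis stability [24].

Let $\Delta_i\subseteq M$ be the set on which the prediction changes when $\xi_i$ is resampled given $G$. For $\beta\ge1/n$, call the learner *$\beta$-stable* if

$$\frac1n\sum_i\mathbb E\,\mu(\Delta_i)^2\le\beta^2 .$$

For a target class $c$, let $\alpha(x)=\mathbb P(h_\omega(x)=c\mid G)$. This is the probability that retraining on fresh records assigns $c$ to $x$.

*Theorem 2:* Consider a $\beta$-stable learner. Let $0<a\le1$ and $\gamma=a\varepsilon^2$, and suppose that

$$r=4\sqrt{\frac{\ln(1/\gamma)\,\ln(n\beta/\gamma^2)}{\lambda(4n\beta^2/\gamma^2)}}$$

is finite. Then, for $(\omega,x)\sim\mathbb P\otimes\mu$,

$$\Pr\big[\alpha(x)\ge a,\text{ but no }y\text{ within distance }r\text{ of }x\text{ has }h_\omega(y)=c\big]\le2\varepsilon .$$

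*Proof:* Put $v_0=\gamma^2/n$, $v_1=n\beta^2/\gamma^2$ and $T=2\ln(v_1/v_0)/\lambda(4v_1)$. Then $r^2=4T\ln(1/\gamma)$. We claim that every measurable set $\Delta$ satisfies

$$\|P_T\mathbf 1_\Delta\|_2^2\le v_0+\mu(\Delta)^2/v_1 . \tag{7}$$

If $\mu(\Delta)\notin(v_0,v_1)$, this follows from contraction. Otherwise it follows from Lemma 2(a), with $\theta=1$, $p=\mu(\Delta)$ and $s=\ln(v_1/p)$.

Let $U=\{\alpha\ge a\}$, $E=\{h_\omega=c\}$ and $g=\mathbf 1_{U\cap E}/\alpha$. Then $\mathbb E[g\mid G]=\mathbf 1_U$ and $\mathbb E\|g\|_2^2\le1/a$.

Resampling $\xi_i$ changes $g$ by at most $\mathbf 1_{\Delta_i}/a$. Apply the Efron–Stein inequality to $P_Tg(y)$ given $G$, integrate over $y$, and use (7):

$$\mathbb E\|P_T(g-\mathbf 1_U)\|_2^2\le\frac{1}{2a^2}\Big(nv_0+\frac{n\beta^2}{v_1}\Big)=\varepsilon^4 .$$

Let $F=\{x\in U:\operatorname{dist}(x,E)\ge r\}$. Apply Lemma 2(b) with $\theta=1$, $\kappa=r/T$ and $\psi=\min(\operatorname{dist}(\cdot,E),r)$. This gives

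$$\int_F(P_Tg)^2\le e^{-r^2/(2T)}\|g\|_2^2=\gamma^2\|g\|_2^2 .$$

Since $F\subseteq U$,

$$\mu(F)^2\le\|P_{T/2}\mathbf 1_F\|_2^2=\int_FP_T\mathbf 1_F\le\int_FP_T\mathbf 1_U\le\|P_T(\mathbf 1_U-g)\|_2+\gamma\|g\|_2 .$$

Taking expectations yields $\mathbb E\mu(F)^2\le2\varepsilon^2$, and so $\mathbb E\mu(F)\le2\varepsilon$. ∎

In the manifold setting, let $\beta=C_0/n$ with $C_0$ and $\gamma$ fixed. For all large $n$, Lemma 1 turns the budget into

$$\frac{\|y-x\|}{\rho_x(1/n)}\le\frac8d\Big(\frac{2C_0}{\gamma}\Big)^{2/d}\sqrt{\ln\frac1\gamma\,\ln\frac{C_0}{\gamma^2}} . \tag{8}$$

*Corollary 2:* Suppose that a poisoner of cost at most $I$, not necessarily local, makes a $\beta$-stable learner output $c$ at a random target with probability $S$. Then, with probability at least $S-3\varepsilon$, the unpoisoned classifier outputs $c$ within distance $r$ of a random test point. Here $r$ is the radius of Theorem 2 for $a=\varepsilon e^{-I}$.

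*Proof:* Given $G$ and the target $x$, the poisoner succeeds with probability at most $e^I\alpha(x)$. Hence $S\le\Pr[\alpha(x)\ge a]+\varepsilon$, and Theorem 2 applies. ∎

### E. Poisoning the Nearest Neighbors

For a poisoner that overwrites $k\le d$ labels, Corollary 1 gives a perturbation of order $k/d$. If these labels belong to the Euclidean nearest neighbors, the dependence on $k$ improves to $\sqrt k$.

*Theorem 3:* Consider the manifold setting with $d\ge12$, and fix $k\ge1$ and $0<\eta\le1/2$. Let $G$ contain $n$ independent inputs drawn from $\mu$, one for each record. Suppose that the poisoner overwrites the records of the $k$ inputs nearest to its target. The new values are determined by $G$ and the target, and each has conditional probability at least $\eta$.

For all large $n$, this poisoner can be simulated with error $4\varepsilon$ by an evader satisfying

$$\frac{\|y-x\|}{\rho_x(k/n)}\le C_\varepsilon\,\frac{\sqrt k\,\ln(1/\eta)}{d}\,\eta^{-k/d},$$

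where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof:* Put $I=k\ln(1/\eta)$, $b=1/\varepsilon$ and $R=(k/n)^{1/d}$. Modify the poisoner so that it does nothing unless all $k$ neighbors lie within $\rho_y(bk/n)$ of the target $y$. The $k$-th smallest of $n$ uniform variables has mean $k/(n+1)$. By Markov's inequality, the modification changes $Q$ by at most $\varepsilon$.

*Correlation between two targets.* Given $G$, the expectation of $\Lambda(y)\Lambda(y')$ is at most $\eta^{-X}$, where $X$ counts the records overwritten for both targets. This number is at most $k$. It is also at most the number of inputs in the intersection $\mathcal L$ of the two balls. Therefore

$$\ln\mathbb E\,\Lambda(y)\Lambda(y')\le\min\{I,\;n\mu(\mathcal L)/\eta\}.$$

Two Euclidean balls of radius $\rho$, with centers $z$ apart, intersect inside a ball of radius $(\rho^2-z^2/4)_+^{1/2}$. If $\operatorname{dist}(y,y')=zR$, it follows that

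$$n\mu(\mathcal L)\le bk\exp\big(-dz^2/(8b^{2/d})\big)+o(1),$$

uniformly for bounded $z$.

Set $L_0=\ln(2b/\eta)\ge2$ and $s^2=8b^{2/d}L_0/d$. For $z\ge s$,

$$\frac{bk}{\eta}e^{-L_0z^2/s^2}=\frac k2e^{-L_0(z^2/s^2-1)}\le I(s/z)^4 .$$

Consequently,

$$\ln\mathbb E\,\Lambda(y)\Lambda(y')\le I\min\{1,(s/z)^4\}+o(1). \tag{9}$$

*Flattening.* Let $\sigma=se^{I/d}/\sqrt d$, $t_0=0$, and $t_j=4^j\sigma^2R^2$ for $j\ge1$. We have $\mathbb E\|u_t\|_2^2=\mathbb E\,\Lambda(Y)\Lambda(Y')$, where $Y\sim\mu$ and $Y'$ is obtained from $Y$ by diffusion for time $2t$.

Fix $j\ge1$ and take $t=t_j$. As $n\to\infty$, the ratio $\operatorname{dist}(Y,Y')/R$ converges in law to $\|Z\|$, where $Z$ is a centered Gaussian vector in $\mathbb R^d$ with variance $4^{j+1}\sigma^2$ per coordinate. Bounding its density by its maximum, and using $V_d\le(2\pi e/d)^{d/2}$, gives

$$\Pr\big[\|Z\|\le2^{3j/4}s\big]\le\Big(\frac{2^{3j/4}s}{2^j\sigma\sqrt d}\Big)^d=e^{-I}2^{-jd/4}\le e^{-I}8^{-j}.$$

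Together with (9) and the uniform bound $\mathbb E\,\Lambda(y)\Lambda(y')\le e^I$, this shows that $\limsup_n\mathbb E\|u_{t_j}\|_2^2\le e^{I8^{-j}}+8^{-j}$. Put $I'=I+1$. For all large $n$ we then have

$$\mathbb E\|u_{t_j}\|_2^2\le\exp(I'8^{-j}). \tag{10}$$

This also holds for $j=0$.

*Transport.* Let $N$ be the least integer with $I'8^{-N}\le\varepsilon^2/2$. Put $\ell=\ln(2/\varepsilon)$, $H_j=I'8^{-j}+\ell(N-j)$ for $j<N$, and $H_N=0$.

By (10), the sum in (3) is at most $\sum_{i\ge1}e^{-\ell i}\le\varepsilon$. Moreover, $\mathbb E\|u_{t_N}-1\|_2^2\le e^{\varepsilon^2/2}-1\le\varepsilon^2$.

The $\Delta t_j$ increase and are at most $4^{j+1}\sigma^2R^2$. The $\Delta H_j$ decrease and lie between $\ell$ and $\ell+I'8^{-j}$. Lemma 3 with $\theta=1$ therefore gives a budget $r$ with

$$\frac rR\le\sigma\big(11\sqrt{I'}+4\cdot2^N\sqrt\ell\big).$$

Finally, $2^N\le(16I'/\varepsilon^2)^{1/3}$, $I'\le3I$, and $\sigma=O_\varepsilon\big(\eta^{-k/d}\sqrt{\ln(1/\eta)}/d\big)$. Lemma 1 completes the proof. ∎

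Theorem 3 limits learning from few examples. Fix $\eta$ and $\zeta>0$. The bound tends to zero as $d\to\infty$ whenever

$$k\le\Big(\frac12-\zeta\Big)\frac{d\ln d}{\ln(1/\eta)} .$$

Under label noise, a learner that is robust at any fixed relative radius must therefore disregard this many unanimous neighbors at a typical point.

## IV. Validation of the Bounds

We test the theorems on models that can be analyzed directly. Let $\mu$ be uniform on the flat $d$-dimensional unit torus, with its usual distance. The context holds $n$ independent inputs, and $n$ is large.

### A. Sharpness of the Rates

Let each label equal $c$ with probability $\eta$, independently, and put $L=\ln(1/\eta)$. Fix $b\ge2$, and let $\rho$ be the radius of a ball of mass $bk/n$. The *threshold learner* outputs $c$ at $y$ exactly when at least $k$ inputs labeled $c$ lie within distance $\rho$ of $y$.

Consider the poisoner that gives label $c$ to the $k$ nearest neighbors of its target, provided that they lie within $\rho$. It is $(k,bk/n)$-local, has cost at most $I=kL$, and succeeds with probability at least $1-1/b$.

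*Proposition 1:* The following hold for the threshold learner.

(a) If $k=1$, an evader with budget $\delta\rho$ obtains class $c$ with probability at most $b\eta(1+\delta)^d$.

(b) If $L\ge6(b+1)$, an evader with budget $\rho\sqrt k\,L/(9d)$ obtains class $c$ with probability at most $e^{-k}$.

*Proof:* (a) Success requires an input labeled $c$ within $(1+\delta)\rho$ of $x$. The expected number of these is at most $b\eta(1+\delta)^d$.

(b) We use a Gaussian change of measure, as in PAC-Bayesian margin bounds. Let $X(w)$ count the inputs labeled $c$ within distance $\rho e^{L/(2d)}$ of $w$. This variable is binomial with mean at most $bke^{-L/2}$, so $\mathbb Ee^{LX(w)/2}\le e^{bk}$.

Let $Z$ be a standard Gaussian vector and $\sigma=\rho\sqrt L/(6d)$. By Markov's inequality, with probability at least $1-e^{-k}$,

$$\mathbb E_Z\,e^{LX(x+\sigma Z)/2}\le e^{(b+1)k}.$$

On this event, the variational formula for relative entropy [23] shows that every $y$ within the budget satisfies

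$$\frac L2\,\mathbb E_ZX(y+\sigma Z)\le(b+1)k+\frac{\|y-x\|^2}{2\sigma^2}\le\frac{7kL}{18}. \tag{11}$$

Now let $z$ be an input within $\rho$ of $y$, and lift both points to $\mathbb R^d$. The variable $\|z-y-\sigma Z\|$ has mean at most $\sqrt{\rho^2+d\sigma^2}\le\rho+\rho L/(72d)$. Its variance is at most $\sigma^2$, by the Gaussian Poincaré inequality.

By Chebyshev's inequality, $z$ is counted in $X(y+\sigma Z)$ with probability at least $7/8$. If the learner output $c$ at $y$, the left side of (11) would thus be at least $7kL/16$. This is a contradiction. ∎

Take $b=4$ in (a). Any simulation with error at most $1/4$ must have

$$\delta\ge(e^I/8)^{1/d}-1 .$$

Hence Corollary 1 is optimal, including its leading constant, when $I\to\infty$ with $I=O(d)$.

The same learner is $(b/n)$-stable, and has $\alpha(x)\ge\eta$ with probability at least $3/4$. Thus (8) has the correct order when $1\ll\ln(1/a)\le d$.

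Part (b) shows that Theorem 3 is optimal up to the constant $C_\varepsilon$ when $\eta$ is small and $kL\le d$.

### B. Necessity of the Hypotheses

*Each record must serve few targets.* Let the learner output the first training label everywhere. A poisoner of cost $L$ always succeeds, while evasion at any distance succeeds with probability $\eta$.

This learner is $n^{-1/2}$-stable. In the manifold setting, the radius in Theorem 2 tends to zero for $\beta=n^{-\nu}$ with any $\nu\in(1/2,1]$. The exponent $1/2$ is therefore the exact threshold.

*A poisoner of an unstable learner must not read all records.* Let the records be uniform bits, and let $G$ also hold independent uniform vectors $a_1,\dots,a_n\in\mathbb F_2^l$. The learner outputs $c$ everywhere if $\sum_i\xi_ia_i=0$, and nowhere otherwise.

Evasion succeeds with probability at most $2^{-l}+2^{-n}$. A poisoner that reads all the bits can cancel the sum by rewriting only those of the $2l$ nearest neighbors, whenever their vectors span $\mathbb F_2^l$. This occurs with probability at least $1-2^{-l}$, and the cost is at most $2l\ln2$ by (2).

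## V. Conclusion

The expression $e^{I/d}-1$ arose in [1] as the price of changing a neighbor rank. It is also the optimal worst-case price of replacing $I$ nats of local poisoning by a perturbation of the test input. The higher the intrinsic dimensionality, the more tampering a given perturbation can imitate.

### A. Adversarial Retrieval

Suppose that an adversary owns a random fraction $\eta$ of a database. Consider any retrieval system that does not see ownership, and that returns each item for at most a fraction $p$ of the queries. Take the ownership bits as records, and let the poisoner claim the $k$ items returned for its target.

Corollary 1 then shows that the adversary can fill the result list with its own items by a relative query perturbation of about $\eta^{-k/d}-1$. The similarity may be learned and non-Euclidean. The perturbation takes place in the input space, so the feature map need not be inverted.

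### B. Adversarial Classification

One evader works against every learner that is susceptible to the simulated poisoner. This provides a mechanism by which adversarial examples transfer between models trained on the same data.

Simulation also bears on a question raised at the end of [1], namely whether adversarial examples must have unusually high LID. Under $Q$, the pair $(G,y)$ has the law of the context together with a genuine test point. A detector that sees only this pair has advantage at most $3\varepsilon$ against the evader of Theorem 1. When the records are labels, this covers every LID estimate computed from the query and the training inputs alone.

The results have limits:

- They compare two vulnerabilities, and do not prove that a particular trained network is poisonable or stable. Experiments do show that many predictions of deep networks depend on small sets of training examples [12].
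- The evader knows the training data, and is not claimed to be computationally efficient.
- The LID formulas assume a smooth density on a manifold, and the lower-order terms are too large to give numerical predictions at present-day sample sizes.

An efficient version of the simulation would be a natural next step.
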